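\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\begin{document}

\title{Secretive Coded Caching with Shared Caches:\\ Order-Optimal Helper Memory for Large Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secretive coded caching with shared caches, each of $K$ users owns a cache of unit size, reads one of $\Lambda$ helper caches, and must learn nothing about the files it did not request. Meel and Rajan gave an achievable memory-rate tradeoff for this problem. We show that their helper memory can exceed the minimum by a factor linear in $\Lambda$, and we give a new scheme and a converse. With $N$ files and helper loads $L_1\geq\dots\geq L_\Lambda$, the scheme achieves any rate $R\geq L_1$ with helper memory $(N-1)\sum_{j=1}^{\Lambda-1}L_1\cdots L_j/R^j$. This placement uses the sorted loads, but not which cache carries which load. Our optimality results hold against arbitrary codes, as $N\to\infty$ with $K$ and $\Lambda$ fixed. With suitable parameters, the helper memory is within a factor $4$ of the minimum for all loads and all rates $R\geq L_1$. It is optimal when $L_1\leq R\leq (K+L_{A-1}-L_A)/(A-1)$, where $A\geq2$ is the number of occupied caches; this range is non-empty for nearly balanced loads. A placement that knows nothing about the loads stays within a factor $7$.
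\end{abstract}

\section{Introduction}\label{sec1}
\IEEEPARstart{C}{oded} caching, introduced by Maddah-Ali and Niesen \cite{mn}, trades storage near the users for traffic on a broadcast link. Caches are filled before the requests are known, in such a way that one transmission can later serve several users. Ravindrakumar \emph{et al.} \cite{rpkp} added the requirement that a user learn nothing about the files it did not request, and met it by secret sharing and one-time pads. Meel and Rajan \cite{mr} carried this requirement over to the shared cache network of \cite{pue}, in which several users read the same helper cache. Peter \emph{et al.} \cite{pnr} reduced the subpacketization of that scheme using placement delivery arrays (PDAs). They also gave a cut-set bound, with a multiplicative gap of $\Lambda$ in rate for $N\geq 2K$.

More is known for dedicated caches. Fang, Liu and Kang found both end points of the tradeoff \cite{flk1} and the whole tradeoff for three users \cite{flk3}. With demand privacy imposed as well, they obtained a gap of $9/2$ in rate and an exact segment at large memory \cite{flk2}. Without secrecy, coded placement is known to help shared caches when the association is given in advance \cite{izy}. Also without secrecy, Tuninetti \cite{tun} showed that the points of \cite{mn} can be achieved for an unknown set of active users of known size.

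This paper asks how much helper memory is needed to reach a given rate. A constant gap in rate does not answer the question. The rate levels off at the largest helper load, so a scheme can be close to optimal in rate while using far too much memory. For instance, suppose that one helper cache has two users and all the others have one. The scheme of \cite{mr} needs a memory of $N(\Lambda-1)$ files to reach rate $2$, whereas we need less than $2(N-1)$. Our contributions are the following.
\begin{itemize}
\item We give a family of secretive schemes that contains the tradeoff of \cite{mr}, and derive two new explicit tradeoffs from it (Theorems \ref{thm1} and \ref{thm2}). They hold for every $N\geq K$.
\item We prove a lower bound on the helper memory of arbitrary, possibly nonlinear, schemes (Theorem \ref{thm3}).
\item As $N\to\infty$, the bound meets Theorem \ref{thm2} on its whole range, which consists of the lowest rates of nearly balanced profiles with any number of caches. For all profiles and rates, the gap in memory is at most $4$. Both statements use a placement tuned to the sorted loads. With a placement that ignores the loads, as that of \cite{mr} does, the gap is at most $7$ (Theorem \ref{thm4}).
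\end{itemize}

Several ingredients are borrowed. One key per multicast message is used in \cite{rpkp,mr}, and the saving from $N$ to $N-1$ is the difference-sharing idea of \cite{flk2}. Shifted families in an exterior algebra come from Kalai's algebraic shifting \cite{kalai}. Related algebra underlies determinant codes \cite{em}, and the placement in Theorem \ref{thm2} was suggested by product-matrix codes \cite{rsk}. The converse adapts two arguments to unequal loads: successive decoding as in \cite{yma}, and the estimation of the joint entropy of many broadcasts as in \cite{flk2,flk3}.

Section \ref{sec2} describes the model and Section \ref{sec3} the scheme. Section \ref{sec4} states and proves the main results, and Section \ref{sec5} concludes.

\section{Problem Setup}\label{sec2}
A server holds $N\geq K$ independent files $W^1,\dots,W^N$, each uniform on $B$ bits. All sizes and entropies are measured in units of $B$ bits. We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $W^G=(W^n)_{n\in G}$. The system has the four phases of \cite{mr}.
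\begin{enumerate}[a)]
\item \textit{Helper Cache Placement Phase:} Helper cache $\lambda\in[\Lambda]$ receives content $Z_\lambda$ of size at most $M$.
\item \textit{User-to-Cache Assignment Phase:} Each user joins one helper cache, and the server learns this association. We then relabel the caches so that their numbers of users, or \emph{loads}, satisfy $L_1\geq\dots\geq L_\Lambda$. This sorted vector is the \emph{profile}.
\item \textit{User Cache Placement Phase:} User $k$ receives content $C_k$ of size at most $1$.
\item \textit{Delivery Phase:} For the demand vector $\mathbf d\in[N]^K$, the server broadcasts $X_{\mathbf d}$, of size at most $R$.
\end{enumerate}
All contents and messages are functions of the library and the server's private randomness. For every $\mathbf d$ and every user $k$, with helper cache $\lambda$, we require
\begin{equation}\label{req}
H(W^{d_k}\mid Z_\lambda,C_k,X_{\mathbf d})=0,\qquad
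I(W^{[N]\setminus\{d_k\}};Z_\lambda,C_k,X_{\mathbf d})=0 .
\end{equation}
A pair $(M,R)$ is \emph{secretively achievable} for a profile if it is a limit of pairs attained by schemes whose helper placement works for every association with that profile. Let $M^*(R)$ be the least such $M$. The placement may thus depend on the profile, and we say so explicitly when it does not. A scheme has \emph{plain keys} if $(C_1,\dots,C_K)$ is independent of the library and the helper contents taken together, as in \cite{mr}.

Put $K_r=L_1+\dots+L_r$, and let $A$ be the number of caches with positive load. We assume $A\geq2$ and study rates $L_1\leq R\leq K$. Rate $K$ needs no helper memory, and a fixed rate below $L_1$ is impossible for large $N$, by \eqref{cut} with $m=1$. The main theorem of \cite{mr} states that the points
\begin{equation}\label{old}
M=\frac{Nt}{\Lambda-t},\qquad
R=\frac{\sum_{r=1}^{\Lambda-t}L_r\binom{\Lambda-r}{t}}{\binom{\Lambda-1}{t}},\qquad t=0,\dots,\Lambda-1,
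\end{equation}
and their lower convex envelope are secretively achievable.

\section{Proposed Scheme}\label{sec3}
Let $\mathbb F$ be a finite field of characteristic $2$ with at least $\Lambda$ elements, so that addition is XOR. Each helper cache $\lambda$ is given its own element $\theta_\lambda\in\mathbb F$. We begin with the network of \cite[Example 2]{mr}.

\emph{Example 1:} Four helper caches serve the users $\{1,2,3\}$, $\{4,5\}$, $\{6,7\}$ and $\{8\}$. The tradeoff \eqref{old} reaches rate $3$ at $M=3N$. We reach it at $M=3N/2$. For each file, consisting of two symbols $W_1,W_2$, the server draws uniform symbols $V_1,V_2,V_3$, and cache $\lambda$ stores
\[
(z_1,z_2,z_3)=(V_1+\theta_\lambda W_1,\ V_2+\theta_\lambda W_2,\ V_3+\theta_\lambda^3W_1+\theta_\lambda^2W_2).
\]
Take three distinct caches $j,\lambda,\lambda'$. The combination
\[
(\theta_\lambda^2+\theta_\lambda\theta_{\lambda'}+\theta_{\lambda'}^2)z_1+(\theta_\lambda+\theta_{\lambda'})z_2+z_3
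\]
has the same value at caches $\lambda$ and $\lambda'$. Its value at cache $j$ differs from this common value by
\[
(\theta_j+\theta_\lambda)(\theta_j+\theta_{\lambda'})\big[(\theta_j+\theta_\lambda+\theta_{\lambda'})W_1+W_2\big].
\]
A message for this triple serves at most one user at each of its caches. For each served user, the server takes the symbol of the requested file that is common to the other two caches. It sends the sum of these symbols and a key held by the served users. Each of them obtains the bracketed combination of its own file. The following six messages are sent.
\begin{center}
\begin{tabular}{c|c|c}
Caches & Users in first message & Users in second message\\ \hline
$1,3,4$ & $1,6,8$ & $2,7$\\
$1,2,4$ & $3,4,8$ & $1,5$\\
$1,2,3$ & $2,4,6$ & $3,5,7$
\end{tabular}
\end{center}
Every user appears with two different triples, whose $\theta$-sums differ, and hence decodes. The rate is $6/2=3$.

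\subsection{Algebraic Preliminaries}
Fix an integer $s$ with $A\leq s\leq\Lambda$. We work in the algebra $\mathbb F[e_0,\dots,e_{s-1}]/(e_0^2,\dots,e_{s-1}^2)$, which is the exterior algebra in characteristic $2$. Let $E_i=\operatorname{span}\{e_i,\dots,e_{s-1}\}$. Every element of $E_0$ has square zero, so the square-free products of any basis of $E_0$ form a basis of the algebra. We write $e_S=\prod_{i\in S}e_i$, and likewise for other vectors. Define
\[
g_\lambda=\sum_{i=1}^{s-1}\theta_\lambda^ie_i,\qquad f_\lambda=e_0+g_\lambda .
\]
By the Vandermonde determinant, any $s$ of the $f_\lambda$ form a basis of $E_0$, and any $i<s$ of them form a basis of $E_0/E_i$. Given any $s$ caches, labelled $1,\dots,s$ in any order, let $[v]_S$ denote the coefficient of $f_S$ in $v$, for $S\subseteq[s]$.

A \emph{shift} of a set $S\subseteq[s-1]$ replaces one of its elements by a larger element of $[s-1]\setminus S$. A family $\Delta$ of subsets of $[s-1]$ is \emph{shifted} if it is closed under shifts. For such a family, put
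\[
\mathbb U(\Delta)=\operatorname{span}\{e_S:S\in\Delta\},\qquad
\mathbb V(\Delta)=\operatorname{span}\{e_ie_S:i\in[s-1],\,S\in\Delta\}.
\]
We use the convention $\min\emptyset=s$.

\begin{lem}\label{lem1}
Let $\Delta$ be shifted.
\begin{enumerate}[(i)]
\item $\dim\mathbb V(\Delta)=\sum_{S\in\Delta}(\min S-1)$.
\item For every injection $\sigma:[s-1]\to[s]$, an element $u\in\mathbb U(\Delta)$ is determined by the symbols $[u]_{\sigma(S)}$, $S\in\Delta$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(i) Let $T=S\cup\{i\}$ with $S\in\Delta$ and $i\in[s-1]\setminus S$. Then $T\setminus\{\min T\}$ is $S$ or a shift of $S$, so it lies in $\Delta$. Hence the monomials spanning $\mathbb V(\Delta)$ are listed exactly once by $e_ie_S$ with $S\in\Delta$ and $1\leq i<\min S$.

(ii) Let $\sigma(0)$ be the label missed by $\sigma$. For $i\in[s-1]$, the vectors $f_{\sigma(0)},\dots,f_{\sigma(i-1)}$ span $E_0/E_i$. So there is a vector
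\[
e_i'\in E_i\cap\big(f_{\sigma(i)}+\operatorname{span}\{f_{\sigma(0)},\dots,f_{\sigma(i-1)}\}\big).
\]
Let $S\in\Delta$. Each monomial $e_T$ occurring in $e'_S$ arises by moving the elements of $S$ weakly upwards to distinct positions. The sorted list of $T$ then dominates that of $S$ entrywise, and $T$ is reached from $S$ by shifts, treating the largest element first. Thus $e'_S\in\mathbb U(\Delta)$.

In the $f$-basis, $e_S'$ equals $f_{\sigma(S)}$ plus multiples of terms $f_{\sigma(T)}$ in which $T\subseteq\{0,\dots,s-1\}$ has a smaller element sum than $S$. The matrix $([e'_S]_{\sigma(T)})_{S,T\in\Delta}$ is therefore triangular with unit diagonal when the sets are ordered by their sums. So the map $u\mapsto([u]_{\sigma(T)})_{T\in\Delta}$ from $\mathbb U(\Delta)$ to $\mathbb F^\Delta$ is onto. The dimensions are equal, so it is bijective.
\end{IEEEproof}
Part (ii) holds for every ordering of the caches. This allows a placement designed for unequal loads to be made before the heavily loaded caches are identified.

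\subsection{Description of the Scheme}
The placement is specified by a probability distribution $w$ on the subsets of $[s-1]$. We require $w$ to be \emph{shifted}, meaning that a shift never decreases $w$. Put
\begin{equation}\label{muw}
\mu(w)=\sum_Sw(S)(\min S-1)=\sum_{j=1}^{s-1}\Pr_{S\sim w}[\min S>j].
\end{equation}
The delivery is specified by a \emph{schedule}, which has two parts. First, for each $j\in[s]$, there is a distribution $w_j$ that is a convex combination of images of $w$ under bijections $[s-1]\to[s]\setminus\{j\}$. Second, there are non-negative numbers $x(J)$ for $J\subseteq[s]$, and $z_j(S,J)$ for $S\subseteq J\subseteq[s]\setminus\{j\}$, such that
\begin{equation}\label{sched}
\sum_Jz_j(S,J)\geq L_jw_j(S),\qquad \sum_Sz_j(S,J)\leq x(J).
\end{equation}
Here $x(J)$ is the time during which the caches in $J$ are idle. In what follows, $P$ is a large integer and $O(1)$ terms are bounded independently of $P$.

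\subsubsection{File encoding}
The families $\Delta_b=\{S:Pw(S)\geq b\}$, $b\in[P]$, are shifted, and $S$ belongs to $\lfloor Pw(S)\rfloor$ of them. A file consists of $F=\sum_b|\Delta_b|=P-O(1)$ symbols, arranged in blocks $W_b^n\in\mathbb U(\Delta_b)$. The server draws independent uniform elements $V_b^n\in\mathbb V(\Delta_b)$ and forms $Y_b^n=V_b^n+e_0W_b^n$.

\subsubsection{Placement of shares}
For all $n$ and $b$, helper cache $\lambda$ stores the share
\begin{equation}\label{share}
Z_{\lambda,b}^n=V_b^n+g_\lambda W_b^n=Y_b^n+f_\lambda W_b^n\ \in\mathbb V(\Delta_b).
\end{equation}

\subsubsection{User to cache assignment}
Once the association is known, the caches are relabelled by load. For each $j\in[s]$ and each block $b$, choose a bijection $\sigma_{j,b}:[s-1]\to[s]\setminus\{j\}$. Among blocks with the same family, use the bijections in the proportions that define $w_j$, up to rounding. A user $k$ at cache $j$ is given the $F$ \emph{tasks} $(k,j,b,S)$ with $S\in\sigma_{j,b}(\Delta_b)$. We call $S$ the label of the task. Only $O(1)$ distinct families occur, so cache $j$ has $PL_jw_j(S)+O(1)$ tasks with label $S$.

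Create $\lceil Px(J)\rceil$ \emph{slots} with idle set $J$. For each $j,S,J$, put $\lfloor Pz_j(S,J)\rfloor$ tasks of cache $j$ with label $S$ into these slots, or all remaining such tasks if there are fewer. By \eqref{sched}, this can be done with at most one task per cache in each slot, and only $O(1)$ tasks are left over. Give each of those its own slot, with its label as the idle set. In every slot, all labels are contained in the idle set and all served caches lie outside it.

\subsubsection{Placement of keys}
Each slot $\tau$ gets an independent uniform key $T_\tau\in\mathbb F$, which is stored by the users with a task in $\tau$. Each user stores $F$ symbols, that is, one unit.

\subsubsection{Transmission of messages}
For each slot $\tau$, the server sends
\begin{equation}\label{msg}
X_\tau=T_\tau+\sum_{(k,j,b,S)\in\tau}[Y_b^{d_k}]_{S\cup\{j\}} .
\end{equation}

\subsection{Proof of Correctness}
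Let $(k_0,\lambda,b_0,S_0)$ be a task in $\tau$. For any other task $(k,j,b,S)$ in $\tau$, we have $\lambda\notin S\cup\{j\}$, so $[f_\lambda u]_{S\cup\{j\}}=0$ for all $u$. Also $[f_\lambda u]_{S_0\cup\{\lambda\}}=[u]_{S_0}$. Substituting \eqref{share} in \eqref{msg} gives
\begin{equation}\label{dec}
X_\tau=[W_{b_0}^{d_{k_0}}]_{S_0}+T_\tau+\sum_{(k,j,b,S)\in\tau}[Z_{\lambda,b}^{d_k}]_{S\cup\{j\}} .
\end{equation}
User $k_0$ knows every term on the right except the first. It therefore obtains $[W_b^{d_{k_0}}]_S$ for all $b$ and all $S\in\sigma_{\lambda,b}(\Delta_b)$. By Lemma \ref{lem1}(ii), these symbols determine its file.

\subsection{Proof of Secrecy}
Consider the tuple formed by the shares in cache $\lambda$, the keys of user $k_0$, and the messages of the slots that do not serve $k_0$. Fix the library. The shares are translates of the $V_b^n$, so they are jointly uniform. Given the $V_b^n$ as well, the other entries of the tuple are translates of distinct keys, so they too are jointly uniform. The tuple is thus independent of the library. By \eqref{dec}, the remaining messages are functions of this tuple and $W^{d_{k_0}}$. Hence \eqref{req} holds for every demand vector.

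\subsection{Calculation of Memory and Rate}
There are $P\sum_Jx(J)+O(1)$ slots. By Lemma \ref{lem1}(i), a helper cache stores $P\mu(w)+O(1)$ symbols per file.

Following \cite{flk2}, the shares of one file can be saved. Cache $\lambda$ stores only $Z^n_{\lambda,b}+Z^N_{\lambda,b}$ for $n<N$, and its users store
\[
T_\tau+\sum_{(k,j,b,S)\in\tau}[Z^N_{\lambda,b}]_{S\cup\{j\}}
\]
in place of $T_\tau$. This symbol does not depend on the demands, and the users can still cancel the last two terms of \eqref{dec}. Each new observation is a function of the old one, so secrecy is kept. Dividing by $F$ and letting $P\to\infty$ proves the following.

\begin{prop}\label{prop1}
For every shifted $w$ and every schedule, the pair $\big((N-1)\mu(w),\sum_Jx(J)\big)$ is secretively achievable. The helper placement depends on the profile only through the choice of $s$ and $w$. With plain keys, the same holds with $N$ in place of $N-1$.
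\end{prop}

The points \eqref{old} are a special case. Take $s=\Lambda$ and let $w$ be uniform on the sets of size $\Lambda-1-t$, so that $\mu(w)=t/(\Lambda-t)$. For sets $J$ of that size, take $z_j(J,J)=L_j/\binom{\Lambda-1}{t}$ and $x(J)=\max_{j\notin J}z_j(J,J)$. Here and below, unspecified entries of a schedule are zero.

\section{Main Results}\label{sec4}
For $L_1\leq R\leq K$, define
\begin{equation}\label{ab}
\alpha(R)=\max_{2\leq m\leq A}\frac{K_m-R}{\sum_{r=2}^m(r-1)L_r},\qquad
\beta(R)=\sum_{r=2}^A\frac{\big(K_r-(r-1)R\big)^+}{L_r},
\end{equation}
and put
\[
\gamma(R)=\max\{\alpha(R),\beta(R)\},\qquad R_0=\frac{K+L_{A-1}-L_A}{A-1}.
\]
We will use the identity $K_r-(r-1)R=L_r-\sum_{i<r}(R-L_i)$.

\begin{thm}\label{thm1}
Let $1\geq a_1\geq\dots\geq a_{\Lambda-1}\geq0$. There is a helper placement, depending only on $N$, $\Lambda$ and these numbers, with
\begin{equation}\label{prod}
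M=(N-1)\sum_{j=1}^{\Lambda-1}a_1a_2\cdots a_j ,
\end{equation}
for which the following rates are secretively achievable for every profile:
\begin{enumerate}[(i)]
\item any $R$ such that $L_r\leq a_rR$ for all $r<\Lambda$;
\item $R=\sum_{r=1}^\Lambda L_r(1-a)^{r-1}$, if all the $a_r$ are equal to $a$.
\end{enumerate}
In particular, for every $R\geq L_1$,
\begin{equation}\label{tuned}
M^*(R)\leq(N-1)\sum_{j=1}^{\Lambda-1}\frac{L_1L_2\cdots L_j}{R^j}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Take $s=\Lambda$. Let $w$ be the law of a random set $\mathsf S\subseteq[\Lambda-1]$ that omits each $i$ independently with probability $a_i$. A shift from $i$ to $i'>i$ changes $w$ by a non-negative multiple of $a_i(1-a_{i'})-(1-a_i)a_{i'}=a_i-a_{i'}\geq0$. So $w$ is shifted, and \eqref{muw} gives \eqref{prod}.

(i) Let $\mathsf J\subseteq[\Lambda]$ omit each $i$ independently with probability $L_i/R$, and set $x(J)=R\Pr[\mathsf J=J]$. Let $\sigma_j:[\Lambda-1]\to[\Lambda]\setminus\{j\}$ be the increasing bijection, and let $w_j$ be the law of $\sigma_j(\mathsf S)$. Since $\sigma_j(i)\geq i$,
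\[
\Pr[\sigma_j(i)\notin\mathsf J]\leq L_i/R\leq a_i=\Pr[i\notin\mathsf S].
\]
For each $j$, we can therefore couple the two sets, one coordinate at a time, so that $\sigma_j(\mathsf S)\subseteq\mathsf J\setminus\{j\}$. Set
\[
z_j(S,J)=L_j\Pr[\sigma_j(\mathsf S)=S,\ \mathsf J\setminus\{j\}=J].
\]
Summing over $J$ gives $L_jw_j(S)$. Summing over $S$ gives $L_j\Pr[\mathsf J\setminus\{j\}=J]=x(J)$ for $j\notin J$. So \eqref{sched} holds, and $\sum_Jx(J)=R$. The choice $a_r=L_r/R$ yields \eqref{tuned}.

(ii) This is the delivery of \cite{mr}, with binomial weights on $t$. Here $w_j(S)=(1-a)^{|S|}a^{\Lambda-1-|S|}$. Set $z_j(J,J)=L_jw_j(J)$. For $J\neq[\Lambda]$, set $x(J)=L_rw_r(J)$, where $r$ is the least index outside $J$. Then \eqref{sched} holds, and the sets $J$ with a given $r$ contribute $L_r(1-a)^{r-1}$ to the rate.
\end{IEEEproof}

\begin{rem}
Since $L_2>0$, the envelope of \eqref{old} reaches rate $L_1$ only at $M=N(\Lambda-1)$. At $R=L_1$, the sum in \eqref{tuned} is strictly less than $\Lambda-1$ unless $L_1=\dots=L_{\Lambda-1}$. For the profile $(2,1,\dots,1)$ it equals $2-2^{2-\Lambda}$, so the memory falls by a factor of more than $(\Lambda-1)/2$.

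The PDA schemes of \cite{pnr} do not give this saving. For that profile, they achieve rate $2$ under every association only if every integer of the PDA occurs in every column. Each row then holds at most one integer, which again forces $M\geq N(\Lambda-1)$.
\end{rem}

At low rates, it is better to let at most one cache be idle at a time.

\begin{thm}\label{thm2}
If $L_1\leq R\leq\min\{R_0,K\}$, then $M^*(R)\leq(N-1)\beta(R)$.
\end{thm}
\begin{IEEEproof}
Take $s=A$. Put $\ell_r=L_r$ for $r<A$ and $\ell_A=\max\{L_A,(A-1)R-K_{A-1}\}$. The condition $R\leq R_0$ gives $\ell_A\leq\ell_{A-1}$. The numbers $c_r=R-\ell_r$ are therefore non-negative and non-decreasing, and the choice of $\ell_A$ gives $\sum_{r\leq A}c_r\leq R$. Define
\[
q_r=\frac{c_1+\dots+c_{r-1}}{\ell_r},\qquad r\in[A].
\]
Then $q_1=0$, and $0\leq q_r\leq1$ because $\sum_{i<r}c_i\leq R-c_r=\ell_r$. Consequently,
\[
\frac{c_r}{\ell_r}\leq q_{r+1}-q_r=\frac{c_r+q_r(\ell_r-\ell_{r+1})}{\ell_{r+1}}\leq\frac{c_{r+1}}{\ell_{r+1}}.
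\]
The increments of $q$ are thus non-negative and non-decreasing, and
\[
w(\{i\})=q_{i+1}-q_i\quad(i\in[A-1]),\qquad w(\emptyset)=1-q_A
\]
defines a shifted distribution. By \eqref{muw}, $\mu(w)=\sum_{r=2}^A(1-q_r)$. This agrees with $\beta(R)$ term by term; if $\ell_A>L_A$, the last term is zero in both sums.

Set $x(\{i\})=c_i$ and $x(\emptyset)=R-\sum_ic_i$, so that the rate is $R$. Fix $j\in[A]$ and consider the vector $v=(c_i/\ell_j)_{i\neq j}$. For $2\leq r\leq A$, the sum of its $r-1$ smallest entries is
\[
\frac{q_r\ell_r}{\ell_j}\quad\text{if }j\geq r,\qquad
\frac{q_r\ell_r+\ell_j-\ell_r}{\ell_j}\quad\text{if }j<r.
\]
In both cases it is at least $q_r$, which is the sum of the $r-1$ smallest entries of $\omega=(w(\{i\}))_{i\in[A-1]}$.

It follows that some convex combination $v'$ of permutations of $\omega$ satisfies $v'\leq v$ entrywise. Otherwise, a separating hyperplane would give $y\geq0$ with $\langle y,v\rangle<\langle y,\omega'\rangle$ for every permutation $\omega'$ of $\omega$. Order the coordinates so that $y$ is non-increasing, and take $\omega'$ non-decreasing in that order. Every initial sum of $v-\omega'$ is non-negative, so summation by parts gives $\langle y,v-\omega'\rangle\geq0$, a contradiction.

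We may thus take $w_j(\{i\})=v_i'$ and $w_j(\emptyset)=w(\emptyset)$. Set $z_j(\{i\},\{i\})=\ell_jv'_i\leq x(\{i\})$. These entries sum to $\ell_jq_A$, while $\sum_{J\not\ni j}x(J)=R-c_j=\ell_j$. Let $z_j(\emptyset,J)$ be the unused part of $x(J)$, for each $J\not\ni j$. These parts sum to $\ell_jw(\emptyset)$. Since $\ell_j\geq L_j$, condition \eqref{sched} holds, and Proposition \ref{prop1} applies.
\end{IEEEproof}

\begin{thm}\label{thm3}
Let $L_1\leq R\leq K$ and $N\geq2K$. Every secretively achievable pair $(M,R)$ satisfies
\begin{equation}\label{conv}
M\geq(N-2K)\gamma(R)-\Lambda K^2 .
\end{equation}
With plain keys, $M\geq(N-2K)\gamma(R)$. Both bounds hold even if the association is known before the helper placement and only distinct demands must be served.
\end{thm}
\begin{IEEEproof}
By continuity, it suffices to treat a scheme with memory at most $M$ and rate at most $R$.

\emph{Preliminaries.} Let $\lambda\leq A$. If a user of cache $\lambda$ requests $W^1$, then \eqref{req} gives $I(W^{[N]\setminus\{1\}};Z_\lambda,W^1)=0$. If it requests $W^2$, we get $I(W^1;Z_\lambda)=0$. Hence $I(W^{[N]};Z_\lambda)=0$. With $\mathbf C=(C_1,\dots,C_K)$, the number
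\[
\kappa=\max_{\lambda\leq A}I(W^{[N]};Z_\lambda,\mathbf C)
\]
is therefore at most $K$, and it is zero for plain keys. We prove $M\geq(N-2K)\gamma(R)-\Lambda K\kappa$.

Rename the files by a uniformly random permutation, and average every entropy below over this permutation. Let $Q$ be any fixed collection of cache contents. Since the files are independent, the averages of
\[
I(W^n;Q\mid W^{[n-1]})=I(W^n;Q,W^{[n-1]})
\]
are non-decreasing in $n$. They are non-negative and sum to $I(W^{[N]};Q)$. So, for disjoint sets $G,G'$,
\begin{equation}\label{han}
H(W^G\mid Q,W^{G'})\geq|G|\Big(1-\frac{I(W^{[N]};Q)}{N-|G'|}\Big).
\end{equation}
In the \emph{base demand}, user $k$ requests file $k$. Let $G_r$ be the set of files then requested at cache $r$.

\emph{The bound with $\alpha$.} Let $X$ be the message for the base demand. Put $Q_r=(Z_1,\dots,Z_r,\mathbf C)$ and $D_r=W^{G_1\cup\dots\cup G_r}$, with $D_0$ empty. Decoding at cache $r$ gives
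\[
H(X\mid Q_{r-1},D_{r-1})\geq H(W^{G_r}\mid Q_r,D_{r-1})+H(X\mid Q_r,D_r).
\]
Sum over $r\leq m$, where $m\leq A$, and apply \eqref{han} with $I(W^{[N]};Q_r)\leq\kappa+(r-1)M$. This gives
\begin{equation}\label{cut}
R\geq\sum_{r=1}^mL_r\Big(1-\frac{\kappa+(r-1)M}{N-K+1}\Big).
\end{equation}
Rearranging and maximizing over $m\geq2$ yields $M\geq(N-K+1)\alpha(R)-K\kappa$. This suffices, since $\alpha(R)\geq0$.

\emph{The bound with $\beta$.} The numbers $K_r-(r-1)R$ are non-increasing in $r$. Let $m\leq A$ be the last index at which they are non-negative. If $m=1$, then $\beta(R)=0$, so assume $m\geq2$.

For $2\leq r\leq m$, form $n_r=\lfloor(N-K)/L_r\rfloor$ demand vectors as follows. The users of cache $r$ run through $n_r$ disjoint groups of $L_r$ files outside $[K]$, and all other users keep their base requests. Let $\mathbf X_r$ be the tuple of the corresponding messages. Write $\mathbf X_{>i}=(\mathbf X_{i+1},\dots,\mathbf X_m)$ and $\Omega=(\mathbf C,W^{[K]})$.

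If $i<r$, each message $X$ in $\mathbf X_r$ lets the users of cache $i$ decode $W^{G_i}$. By \eqref{han},
\[
H(X\mid Z_i,\Omega)\leq H(X\mid Z_i,\mathbf C)-H(W^{G_i}\mid Z_i,\mathbf C)\leq\rho_i,
\qquad \rho_i=R-L_i+\frac{\kappa L_i}{N}.
\]
Hence $H(\mathbf X_{>i}\mid Z_i,\Omega)\leq\rho_i\sum_{r>i}n_r$. For $i=1$, this implies
\begin{equation}\label{up}
H(\mathbf X_{>1}\mid\Omega)\leq M+\rho_1\sum_{r>1}n_r .
\end{equation}
For $i\geq2$, the tuple $(\mathbf X_i,Z_i,\Omega)$ determines $n_iL_i$ files outside $[K]$, so $H(\mathbf X_i\mid Z_i,\Omega)\geq n_iL_i-\kappa$. Therefore
\begin{align}
H(\mathbf X_i\mid\mathbf X_{>i},\Omega)&\geq H(\mathbf X_i\mid Z_i,\Omega)-H(\mathbf X_{>i}\mid Z_i,\Omega)\nonumber\\
&\geq n_iL_i-\kappa-\rho_i\sum_{r>i}n_r .\label{low}
\end{align}
The left sides of \eqref{low}, for $2\leq i\leq m$, add up to the left side of \eqref{up}. It follows that
\[
M\geq\sum_{r=2}^mn_r\big(K_r-(r-1)R\big)-\kappa\sum_{r=2}^m\Big(1+\frac{n_rK_{r-1}}{N}\Big).
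\]
Finally, $(N-2K)/L_r\leq n_r\leq N$ and $1+K_{r-1}\leq K$. Thus $M\geq(N-2K)\beta(R)-\Lambda K\kappa$.
\end{IEEEproof}

\begin{thm}\label{thm4}
Let $L_1\leq R\leq K$. All limits are taken as $N\to\infty$, with the profile and $R$ fixed.
\begin{enumerate}[(i)]
\item If $R\leq R_0$, then
\[
\lim\frac{M^*(R)}{N}=\sum_{r=2}^A\frac{\big(K_r-(r-1)R\big)^+}{L_r}.
\]
Moreover, the memory in Theorem \ref{thm2} exceeds $M^*(R)$ by at most a constant depending only on $K$ and $\Lambda$.
\item For every profile and every such $R$,
\[
\gamma(R)\leq\liminf\frac{M^*(R)}N\leq\limsup\frac{M^*(R)}N\leq\min\{4\gamma(R),\,2\gamma(R)+1\}.
\]
\item For every $\nu>0$, there is a helper placement with $M\leq7(N-1)\nu$ that depends only on $N$, $\Lambda$ and $\nu$ and has the following property. For every profile, it achieves every $R\in[L_1,K]$ with $\gamma(R)\leq\nu$, and hence every such $R$ with $\liminf M^*(R)/N\leq\nu$.
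\end{enumerate}
\end{thm}
\begin{IEEEproof}
Part (i) follows from Theorems \ref{thm2} and \ref{thm3}, since $\beta(R)\leq A-1$. The lower bound in (ii) follows from Theorem \ref{thm3}. The rest uses two estimates.

\emph{First estimate: the sum in \eqref{tuned} is at most $2\beta(R)+1$.} By continuity, assume $R>L_1$. For $r\in[\Lambda]$, put
\[
a_r=\frac{L_r}{R},\qquad \pi_r=a_1\cdots a_r,\qquad y_r=\Big(1-\sum_{i\leq r}(1-a_i)\Big)^+,\qquad\psi_r=\frac{y_r^2}{a_1}.
\]
Then $\beta(R)=\sum_{r=2}^Ay_r/a_r$, and $y_r=0$ for $r>A$. Also $\psi_r\leq y_r\leq\pi_r$, with equality at $r=1$, so $\pi_1-\pi_r\leq\psi_1-\psi_r$. The weights $1/(1-a_r)$ are positive and non-increasing. Summation by parts gives
\[
\sum_{j=1}^{\Lambda-1}\pi_j=\sum_{r=2}^\Lambda\frac{\pi_{r-1}-\pi_r}{1-a_r}
\leq\sum_{r=2}^\Lambda\frac{\psi_{r-1}-\psi_r}{1-a_r}
\leq\sum_{r=2}^\Lambda\frac{y_{r-1}+y_r}{a_1}\leq1+2\beta(R).
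\]
The second inequality uses $y_{r-1}-y_r\leq1-a_r$. The last uses $y_1=a_1$ and $a_r\leq a_1$.

\emph{Second estimate: let $0<\nu<1$ and $a=2\nu/(1+\nu)$. The placement of Theorem \ref{thm1}(ii) has $M\leq(N-1)\,2\nu/(1-\nu)$ and achieves every $R\in[L_1,K]$ with $\alpha(R)\leq\nu$.} The memory bound follows from \eqref{prod}, since $a/(1-a)=2\nu/(1-\nu)$. The conditions on $R$ imply
\[
R\geq\sum_rL_r\big(1-(r-1)\nu\big)^+.
\]
Put $\epsilon_i=(1-i\nu)^+-(1-a)^i$ for $i\geq0$. Its sign is that of $1-i\nu-(1-a)^i$, which is concave in $i$ and vanishes at $0$. So $\epsilon_i$ is non-negative up to some index and negative afterwards. By the trapezoid bound for a convex function,
\[
\sum_{i\geq0}(1-i\nu)^+\geq\frac12+\frac1{2\nu}=\frac1a=\sum_{i\geq0}(1-a)^i .
\]
All initial sums of the $\epsilon_i$ are therefore non-negative. Since the loads are non-increasing, $\sum_rL_r\epsilon_{r-1}\geq0$. Thus $\sum_rL_r(1-a)^{r-1}\leq R$, as claimed.

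(ii) The first estimate gives the bound $2\gamma(R)+1$, which is at most $4\gamma(R)$ if $\gamma(R)\geq1/2$. If $0<\gamma(R)<1/2$, the second estimate with $\nu=\gamma(R)$ gives the bound $4\gamma(R)$. If $\gamma(R)=0$, then $R=K$ and $M^*(R)=0$.

(iii) For $\nu\leq5/7$, use the second estimate, as $2\nu/(1-\nu)\leq7\nu$. For $\nu>5/7$, let $n=\lceil2\nu\rceil$. Apply Theorem \ref{thm1}(i) with $a_r=1$ for $r\leq n$ and $a_r=(n+1)/(n+2)$ for $r>n$. The sum in \eqref{prod} is at most $2n+1$. This equals $5<7\nu$ if $\nu\leq1$, and is less than $4\nu+3<7\nu$ if $\nu>1$.

It remains to check that $L_r\leq a_rR$. This can fail only if $L_{n+1}>R(n+1)/(n+2)$. In that case $(R-L_i)/L_r<1/(n+1)$ whenever $i<r\leq n+1$, so
\[
\beta(R)>\sum_{r=2}^{n+1}\Big(1-\frac{r-1}{n+1}\Big)=\frac n2\geq\nu .
\]
This contradicts $\gamma(R)\leq\nu$.
\end{IEEEproof}

\begin{rem}
The range in Theorem \ref{thm4}(i) is non-empty exactly when $\sum_{r<A}(L_1-L_r)\leq L_{A-1}$. This is the sense in which the profile is nearly balanced. On this range, knowing the association in advance saves only a bounded amount of helper memory as $N$ grows, because Theorem \ref{thm3} covers that case too. In Example 1, $R_0=3$ and $\beta(3)=3/2$, so the memory $3N/2$ is asymptotically optimal.
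\end{rem}

\begin{rem}
For $\Lambda=K$ and the profile $(1,\dots,1)$, we have $\beta(R)=K-1-\binom K2(R-1)$ on $1\leq R\leq K/(K-1)$. After adding the unit user cache, Theorem \ref{thm2} reduces to the last segment of the dedicated cache tradeoff achieved in \cite{flk2}.
\end{rem}

\begin{rem}
If only plain keys are allowed, all the upper bounds hold with $N$ in place of $N-1$. Theorem \ref{thm3} then gives purely multiplicative gaps for every $N>2K$. The helper memory is within $N/(N-2K)$ of the minimum in part (i) of Theorem \ref{thm4}, within $4N/(N-2K)$ in part (ii), and within $7N/(N-2K)$ in part (iii) when $\nu=\gamma(R)$.
\end{rem}

\section{Conclusion}\label{sec5}
We gave a secretive scheme for shared caches whose placement exploits unequal loads without knowing where they will occur. For large libraries, it determines the helper memory needed at the lowest rates of nearly balanced profiles, and it is within a factor $4$ in memory for all profiles and rates. The factor becomes $7$ if the placement must ignore the profile. We have not determined the exact memory for $R>R_0$ in general, and the converse is informative only when $N$ is large relative to $K$. Reducing the subpacketization of the scheme is a further open problem.

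\end{document}
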